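\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\X}{\bm{\mathcal X}}
\newcommand{\Y}{\bm{\mathcal Y}}
\newcommand{\Sp}{\bm{\mathcal S}}
\newcommand{\G}{\bm{\mathcal G}}
\newcommand{\U}{\bm U}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\title{How Fast Can the Threshold Decay\\ in Tensor Robust Principal Component Analysis?}
\author{Claude}
\date{Autonomous unpublished manuscript}

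\begin{document}
\maketitle

\begin{abstract}
Scaled gradient descent (ScaledGD) separates a tensor of low Tucker rank from sparse corruptions by soft thresholding at a geometrically decaying level. The decay rate sets the speed of the method, and the method stalls when the decay is too fast. This paper determines the critical rate near the ground truth. Consider tensors of order $N\ge3$, rank $r$ and incoherence $\mu$, with an $\alpha$ fraction of each fiber corrupted. We prove that it is safe to halve the threshold once every $O(K)$ iterations, where $K=1+\alpha^2\mu^Nr^{N+1}$, for all $\alpha$ up to the order $1/(\mu r)$ at which identifiability is lost. For $\alpha\gtrsim(\mu r)^{-N/2}$ we prove a lower bound that matches up to a polylogarithmic factor in $r$, and up to a constant away from this endpoint. Under a faster schedule, ScaledGD can converge to a wrong tensor even when started at a perfectly conditioned ground truth. For orthogonally decomposable tensors the halving time jumps from a constant to $r^{1-o(1)}$ as $\alpha$ crosses a constant-factor window around $(\mu r)^{-N/2}$. At $\alpha\asymp1/(\mu r)$ it is constant for matrices and $\Theta(\mu r^2)$ for third-order tensors.
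\end{abstract}

\tableofcontents

\section{Introduction}

Multi-way data are often modeled by a tensor $\X_\star\in\mathbb R^{n_1\times\cdots\times n_N}$ with a Tucker decomposition
\[
\X_\star=\big(\U_\star^{(1)},\dots,\U_\star^{(N)}\big)\cdot\G_\star,\qquad \U_\star^{(k)}\in\mathbb R^{n_k\times r_k},
\]
whose multilinear rank $\bm r=(r_1,\dots,r_N)$ is small. Write $r=\max_kr_k$. Tensor robust principal component analysis (RPCA) asks for $\X_\star$ given $\Y=\X_\star+\Sp_\star$, where $\Sp_\star$ is arbitrary on at most an $\alpha$ fraction of each fiber and zero elsewhere.

Dong, Tong, Ma and Chi \cite{DTMC} solve this problem by alternating scaled gradient steps with soft thresholding at the level $\zeta_t=\rho^t\zeta_0$. The error then decays like $\rho^t$. Their theorem treats one value of $\rho$ for each step size, with $\alpha$ very small. Their Figure~2 shows that decreasing $\rho$ speeds up the method until, at some point, recovery fails. In practice $\rho$ is tuned or learned \cite{DTMC,DSDC}. We ask where this point lies:
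\begin{center}
\emph{How fast can the threshold decay, as a function of the corruption level?}
\end{center}

\subsection{Our approach}

We measure the error in units of the current threshold. Near $\X_\star$, the rescaled error follows preconditioned gradient descent on a Huber loss, with step size $\eta$, and is dilated by $1/\rho$ after each step. Recovery amounts to boundedness of this orbit.

The following picture suggests the answer. The clipped corruptions inject a mean squared error of order $\alpha^2r\zeta_t^2$. If $\X_\star$ has incoherence $\mu$, an error in the core can concentrate on a $(\mu r)^{-N}$ fraction of the entries. Since the Huber loss charges large entries only linearly, the injected energy can pay for a spike of height $\alpha^2r(\mu r)^N\zeta_t$. A clipped gradient lowers such a spike by about $\eta\zeta_t$ per step. The threshold should therefore be unable to halve in fewer than about $K/\eta$ steps, where
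\begin{equation}\label{eq:K}
K:=1+rA^2,\qquad A:=\alpha(\mu r)^{N/2}.
\end{equation}

The difficulty is that the injected energy is spread over $r$ orthogonal directions. Projecting it onto the tangent space produces entries of size only $O(A\zeta_t)$. Our main construction shows that, once $A$ exceeds a constant, \emph{clipping itself gathers the energy}. It arranges the factors along a tree. At each node, clipping converts many oscillating errors into one constant error, which is passed to the next node.

\paragraph{Theoretical guarantees.} For $N\ge3$ and $\alpha\lesssim1/(\mu r)$, every schedule with $1-\rho\lesssim\eta/K$ converges locally to $\X_\star$. If $\X_\star$ is orthogonally decomposable and $A$ is below a small constant, then $1-\rho=\eta/2$ is safe. If $A$ is above a large constant, there is an orthogonally decomposable instance on which every schedule with $1-\rho\ge\eta\operatorname{polylog}(r)/K$ fails.

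\paragraph{Comparisons to prior art.} For $N=3$ and equal ranks, the local analysis in \cite[Lemmas 1 and 2]{DTMC} gives a constant rate when $\alpha\lesssim1/(\mu^2r^3)$. We obtain a constant rate when $\alpha\lesssim1/(\mu^{3/2}r^2)$. For orthogonally decomposable tensors we obtain it when $\alpha\lesssim(\mu r)^{-3/2}$, which is optimal. Our neighborhood of $\X_\star$ is smaller than theirs by a power of $\mu r$, and we do not analyze spectral initialization. We know of no earlier lower bound on the attainable decay rate in terms of $\alpha$, $\mu$ and $r$.

\subsection{Related works}

\paragraph{Matrix and tensor RPCA.} Nonconvex methods for matrix RPCA include \cite{NNSAJ,YPCC}. Soft thresholding was combined with ScaledGD for matrices in \cite{CLY}, and ScaledGD for Tucker tensors is due to \cite{TMPTC}. A Riemannian method for tensor RPCA appears in \cite{CLX}. The algorithm of \cite{NNSAJ} tolerates $\alpha\lesssim1/(\mu r)$. Applied to each two-dimensional section, it recovers a tensor at that level as well. The slowdown proved here is thus a property of the iteration, and not a hardness result for tensor RPCA.

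\paragraph{Geometric schedules for robust losses.} Geometrically decaying steps, and the risk of stalling when they decay too fast, are classical for subgradient methods \cite{Goffin}. Sufficient decay rates for robust matrix recovery are given in \cite{LZSV,TMC}. Closest to our upper bound is the work of Shen and Xia \cite{SX} on Tucker decomposition with pseudo-Huber and absolute losses, under heavy-tailed noise and Huber's contamination model. Like them, we bound the loss from below by the squared error divided by the largest entrywise error, both globally and on each slice. To reach the sharp rate, we also use the decrease of the loss to pay for the coupling between slices.

\subsection{Notation and tensor preliminaries}

Positive constants $c,C$, with or without subscripts, depend only on $N$. Every index set carries the uniform probability measure, and $\E$ denotes an average. Thus $\ip yz=\E[yz]$ and $\norm y_2^2=\E[y^2]$ for vectors and tensors alike. We write $\norm{\cdot}_{p\to q}$ for the induced operator norms.

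A fiber is obtained by fixing all indices but one, and a mode-$k$ slice by fixing the $k$-th index. We view the matricization $\M_k(\X)$ as an integral operator, so its $2\to\infty$ norm is the largest $2$-norm of a mode-$k$ slice. An operator on some of the indices acts on a tensor with the other indices held fixed. The maps
\[
\clip(x)=\max\{-1,\min\{x,1\}\},\qquad \soft(x)=x-\clip(x),\qquad h(x)=x\clip(x)=\min\{x^2,|x|\}
\]
act entrywise. The Huber function $H$ is given by $H(0)=0$ and $H'=\clip$. It satisfies $h/2\le H\le h$.

\section{Main results}

\subsection{Problem formulation}

Let $P_k$ be the orthogonal projector onto the column space of $\U_\star^{(k)}$, and let $Q_k=I-P_k$. Let $\sigma$ be the smallest nonzero singular value among the operators $\M_k(\X_\star)$. In the notation of \cite{DTMC}, it equals $\sigma_{\min}(\X_\star)/\sqrt{n_1\cdots n_N}$.

\begin{definition}[Incoherence]
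The tensor $\X_\star$ is $\mu$-incoherent if, for every $k$, the diagonal entries of the matrix $P_k$ are at most $\mu r_k/n_k$.
\end{definition}

Put $\nu:=\mu r$. Incoherence gives $\norm{P_k}_{2\to\infty}\le\sqrt\nu$ and $\norm{P_k}_{1\to\infty}\le\nu$.

\begin{definition}[Sparsity]
A set of entries is $\alpha$-sparse if it contains at most an $\alpha$ fraction of every fiber. The tensor $\Sp_\star$ is $\alpha$-sparse if its support $\Omega$ is.
\end{definition}

A block-diagonal tensor with $r$ constant blocks of relative side $1/\nu$ is both $\mu$-incoherent and $(1/\nu)$-sparse. Identifiability therefore requires $\alpha\lesssim1/\nu$ in general.

\begin{definition}[Orthogonal decomposability]
The tensor $\X_\star$ is orthogonally decomposable if $\X_\star=\sum_{a=1}^r\lambda_av_a^{(1)}\otimes\cdots\otimes v_a^{(N)}$, where $\lambda_a\ne0$ and $(v_a^{(k)})_{a\le r}$ is orthonormal for each $k$.
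\end{definition}

This class contains all matrices, as well as the synthetic tensors in the experiments of \cite{DTMC}.

\subsection{The algorithm}

We study the iteration of \cite[Algorithm 1]{DTMC} without modification, except that our $\zeta_t$ is their $\zeta_{t+1}$. Let $\X_t=(\U_t^{(1)},\dots,\U_t^{(N)})\cdot\G_t$, with factors of the same sizes as those of $\X_\star$. The corruptions are estimated by $\Sp_{t+1}=\zeta_t\soft((\Y-\X_t)/\zeta_t)$, which leaves the residual
\[
\Psi_t=\X_t+\Sp_{t+1}-\Y=\zeta_t\clip\big((\X_t-\Y)/\zeta_t\big).
\]
With $\dagger$ denoting the pseudoinverse, the scaled gradient step reads
\begin{equation}\label{eq:alg}
\U_{t+1}^{(k)}=\big(I-\eta\M_k(\Psi_t)\M_k(\X_t)^\dagger\big)\U_t^{(k)},\qquad
\G_{t+1}=\G_t-\eta\big(\U_t^{(1)\dagger},\dots,\U_t^{(N)\dagger}\big)\cdot\Psi_t .
\end{equation}
Throughout, $\zeta_t=\rho^t\zeta_0$ with $0<\rho<1$, and $0<\eta\le1/(N+1)$. For $N=3$ this covers all the step sizes in \cite[Theorem 1]{DTMC}.

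\subsection{Performance guarantees}

The two convergence theorems assume the local condition
\begin{equation}\label{eq:init}
\zeta_0\le c\eta\nu^{-4N}\sigma,\qquad \norm{\X_0-\X_\star}_\infty\le c\nu^{-N/2}\zeta_0 .
\end{equation}
In all three theorems, $c$ is sufficiently small, $C$ is sufficiently large, and $K,A$ are as in \eqref{eq:K}.

\begin{theorem}[Safe decay]\label{thm:slow}
Let $N\ge3$. Suppose that $\X_\star$ is $\mu$-incoherent, $\Sp_\star$ is $\alpha$-sparse with $\alpha\le c/(\mu r)$, and \eqref{eq:init} holds. If $1-\rho\le c\eta/K$, then
\[
\norm{\X_t-\X_\star}_\infty\le CK\rho^t\zeta_0\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{theorem}[Constant rate]\label{thm:fast}
Let $N\ge2$. Suppose that $\X_\star$ is $\mu$-incoherent and orthogonally decomposable, $\Sp_\star$ is $\alpha$-sparse with $A\le c$, and \eqref{eq:init} holds. If $1-\rho\le\eta/2$, then $\norm{\X_t-\X_\star}_\infty\le2\rho^t\zeta_0$ for all $t\ge0$.
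\end{theorem}

\begin{theorem}[Unsafe decay]\label{thm:lower}
Let $N\ge3$, $\mu\ge2$, $r\ge C$, $A\ge C$ and $\alpha\le c/(\mu r)$. Put $\ell:=2+\log r/\log A$. For infinitely many $n$ there are an $\alpha$-sparse set $\Omega\subset[n]^N$ and a $\mu$-incoherent, orthogonally decomposable $\X_\star$ with $\lambda_1=\dots=\lambda_r=1$, with the following property. Whenever
\begin{equation}\label{eq:unsafe}
1-\rho\ge\eta\,\ell^C/K,
\end{equation}
the iteration started at $\X_0=\X_\star$ converges to a tensor different from $\X_\star$ in each of these cases:
\begin{enumerate}
\item[(i)] $\Sp_\star=\one_\Omega$, and $\zeta_0$ is sufficiently small;
\item[(ii)] $\zeta_0>0$ is arbitrary, and $\Sp_\star=\varepsilon\one_\Omega$ for suitable, arbitrarily small $\varepsilon>0$.
\end{enumerate}
\end{theorem}

Take $\eta=1/(N+1)$. By the \emph{halving time} we mean the number of iterations in which the fastest safe geometric schedule halves the threshold, in the worst case over instances. The theorems give the following picture.
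\begin{itemize}
\item \textbf{A sharp trade-off between speed and robustness.} In the range of Theorem~\ref{thm:lower}, the halving time is $\alpha^2\mu^Nr^{N+1}$ up to a factor $\ell^{O(1)}$. This factor is at most polylogarithmic in $r$. It is bounded once $A$ exceeds any fixed positive power of $r$.
\item \textbf{An abrupt transition.} For orthogonally decomposable tensors, the halving time is $O(1)$ at $A=c$ and at least $r/\operatorname{polylog}(r)$ at $A=C$. A constant-factor increase in the corruption level costs a factor $r^{1-o(1)}$ in speed.
\item \textbf{A separation between matrices and tensors.} At $\alpha=c/(\mu r)$, the halving time is $O(1)$ for $N=2$. It is $\Theta(\mu r^2)$ for $N=3$, and $\Theta(\mu^{N-2}r^{N-1})$ for general $N\ge3$. The hard instances have condition number one.
\end{itemize}

\section{Outline of the analysis}

We reduce the iteration to a recursion on the tangent space, and then decide when its orbits are bounded. The proofs are in the appendices.

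Let $\Pi_0=P_1\cdots P_N$. For $k\ge1$, let $\Pi_k$ project every mode-$k$ slice onto the row space of $\M_k(\X_\star)$. With $P_{-k}=\prod_{l\ne k}P_l$ we have $\Pi_k=P_{-k}\Pi_k$. Hence, as an operator on slices, $\Pi_k$ has $2\to\infty$ norm at most $\nu^{(N-1)/2}$. Define
\[
P_T=\Pi_0+\sum_{k=1}^NQ_k\Pi_k,\qquad L=\Pi_0+\sum_{k=1}^N\Pi_k=P_T+\sum_{k=1}^NP_k\Pi_k .
\]
The summands of $P_T$ are mutually orthogonal projectors, and its range $T$ is the tangent space at $\X_\star$ \cite{KL}. Each $P_k\Pi_k$ is an orthogonal projector onto a subspace of the range of $\Pi_0$. It follows that
\begin{equation}\label{eq:L}
P_T\preceq L\preceq(N+1)P_T,\qquad Q_kL=Q_kP_T=Q_k\Pi_k,\qquad Q_kQ_lP_T=0\quad(k\ne l).
\end{equation}
Both $P_T$ and $L$ have $\infty\to\infty$ norm at most $C\nu^{N/2}$.

\paragraph{Reduction: the rescaled error.} To first order, a ScaledGD step applies $L$ to the residual.

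\begin{lemma}[Linearization]\label{lem:lin}
Let $\X$ have multilinear rank at most $\bm r$, and let $\Delta=\X-\X_\star$. Suppose that $\norm\Delta_\infty,\norm\Psi_\infty\le\delta\le\sigma/2$. Then $\X$ has multilinear rank $\bm r$, and the tensor $\X^+$ produced by \eqref{eq:alg} with residual $\Psi$ satisfies
\[
\norm{\X^+-\X+\eta L\Psi}_\infty\le C\nu^{N/2}\frac\delta\sigma\norm\Psi_\infty .
\]
Moreover, $\norm{\Delta-P_T\Delta}_\infty\le C\nu^{N/2}\delta^2/\sigma$.
\end{lemma}

Set $\Delta_t=\X_t-\X_\star$, $y_t=P_T\Delta_t/\zeta_t$ and $s_t=\Sp_\star/\zeta_t$. Define $\xi_t\in T$ by
\begin{equation}\label{eq:rec}
\rho y_{t+1}=y_t-\eta L\psi_t+\xi_t,\qquad \psi_t=\clip(y_t-s_t).
\end{equation}

\begin{lemma}[Small remainder]\label{lem:rem}
Fix $C_1\ge1$ and $\tau>0$. Let $1\le B\le2C_1\nu^{N-1}$ and $\rho\ge1/2$. Assume \eqref{eq:init}, with $c$ small enough in terms of $N,C_1,\tau$. Then $\norm{y_0}_\infty\le\tau\nu^{-N/2}$. If $\norm{y_u}_\infty\le B$ for all $u\le t$, then
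\[
\norm{\Delta_t}_\infty\le2B\zeta_t,\qquad\norm{\xi_t}_\infty\le\tau\eta\nu^{-N}.
\]
\end{lemma}

\paragraph{Upper bounds: bounded orbits.} Together with Lemma~\ref{lem:rem}, the next two lemmas imply Theorems~\ref{thm:slow} and~\ref{thm:fast}. In the first, the error may be much larger than the threshold, so that clean entries are flagged as corrupted. The analysis of \cite{DTMC} relies on this never happening.

\begin{lemma}[Bounded orbit under slow decay]\label{lem:slow}
Under the assumptions of Theorem~\ref{thm:slow}, $\norm{y_t}_\infty\le C_1K$ for all $t$.
\end{lemma}

\begin{lemma}[Bounded orbit under fast decay]\label{lem:fast}
Under the assumptions of Theorem~\ref{thm:fast}, $\norm{y_t}_\infty\le1$ for all $t$.
\end{lemma}

\paragraph{Lower bound: escaping orbits.} The tree construction yields the following statement.

\begin{lemma}[Escape]\label{lem:escape}
For the parameters of Theorem~\ref{thm:lower} and infinitely many $n$, there are $\X_\star$ and $\Omega$ of the kind described there such that:
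\begin{enumerate}
\item[(a)] $W:=L\one_\Omega$ is nonzero and satisfies $LW=W$;
\item[(b)] under \eqref{eq:unsafe}, for every $s\in(0,\infty]$ and every nonnegative multiple $y_0$ of $W$, the orbit of
\begin{equation}\label{eq:model}
\rho y_{t+1}=y_t-\eta L\clip\big(y_t-s\rho^{-t}\one_\Omega\big)
\end{equation}
is unbounded. For $s=\infty$, the clipped tensor is read as $-1$ on $\Omega$ and $\clip(y_t)$ elsewhere.
\end{enumerate}
\end{lemma}

After time $t$, the iterates can travel a distance of only $O(\zeta_t/(1-\rho))$. A sufficiently large rescaled error is therefore permanent. This gives Theorem~\ref{thm:lower}; see Appendix~\ref{app:lower}.

\begin{remark}
On these instances, a safe schedule cannot make the error decay faster than the threshold. If $\norm{\Delta_t}_\infty=o(\zeta_t)$, then Lemma~\ref{lem:lin} gives $(\Delta_{t+1}-\Delta_t)/\zeta_t\to\eta W\ne0$, a contradiction.
\end{remark}

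\section{Conclusions}

We have located the critical decay rate of the threshold in ScaledGD for tensor RPCA. Beyond $\alpha\asymp(\mu r)^{-N/2}$, it is governed by $\alpha^2\mu^Nr^{N+1}$. Three questions remain.
\begin{itemize}
\item \emph{The transition.} We do not know whether the factor $\ell^C$ is needed. For cores that are not orthogonally decomposable, the critical rate in the window $r^{-1/2}\ll A\ll1$ is also open.
\item \emph{Initialization.} The exponent $4N$ in \eqref{eq:init} is not optimized, and we have not determined when a spectral initialization reaches this neighborhood.
\item \emph{Other schedules.} The lower bound concerns one geometric threshold shared by all entries. It does not cover non-monotone schedules, or thresholds that vary between fibers.
\end{itemize}

\appendix

\section{Proof of Lemmas \ref{lem:lin} and \ref{lem:rem}}

\subsection{Proof of Lemma \ref{lem:lin}}

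Put $\epsilon=\delta/\sigma$, and let primes mark the operators attached to $\X$ in place of $\X_\star$. We have $\norm{\M_k(\Delta)}_{2\to2}\le\norm{\M_k(\Delta)}_{2\to\infty}\le\delta$. By Weyl's inequality, $\X$ has multilinear rank $\bm r$ and $\norm{\M_k(\X)^\dagger}_{2\to2}\le2/\sigma$.

\paragraph{Step 1: perturbation of the projectors.} Since $P_k'$ and $P_k$ have equal rank,
\[
\norm{P_k'-P_k}_{2\to2}=\norm{(I-P_k')P_k}_{2\to2}=\norm{(I-P_k')\M_k(\Delta)\M_k(\X_\star)^\dagger}_{2\to2}\le\epsilon .
\]
The same argument for row spaces gives $\norm{\Pi_k'-\Pi_k}_{2\to2}\le\epsilon$. Next,
\[
P_k'-P_k=Q_kP_k'-P_k(I-P_k'),\qquad Q_kP_k'=Q_k\M_k(\Delta)\M_k(\X)^\dagger .
\]
As $\norm{Q_k}_{\infty\to\infty}\le2\sqrt\nu$, both $Q_kP_k'$ and $P_k'-P_k$ have $2\to\infty$ norm at most $C\sqrt\nu\epsilon$. This norm is multiplicative under tensor products. Hence $\norm{\Pi_0'-\Pi_0}_{2\to\infty}\le C\nu^{N/2}\epsilon$. On slices, the identity
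\[
\Pi_k'-\Pi_k=(P_{-k}'-P_{-k})\Pi_k'+P_{-k}(\Pi_k'-\Pi_k)
\]
gives $\norm{\Pi_k'-\Pi_k}_{2\to\infty}\le C\nu^{(N-1)/2}\epsilon$. Therefore $\norm{L'-L}_{\infty\to\infty}\le C\nu^{N/2}\epsilon$.

\paragraph{Step 2: the update.} Let $B_k=\M_k(\Psi)\M_k(\X)^\dagger$ act on mode $k$. Then $\norm{B_k}_{\infty\to\infty}\le2\epsilon$ and $B_k\X=\Pi_k'\Psi$. By \eqref{eq:alg},
\[
\X^+=\prod_{k=1}^N(I-\eta B_k)\,(\X-\eta\Pi_0'\Psi).
\]
Expanding gives $\X-\eta L'\Psi$, plus terms in which at least one $B_l$ acts on one of $\Pi_0'\Psi,\dots,\Pi_N'\Psi$. Each such term has entries at most $C\nu^{N/2}\epsilon\norm\Psi_\infty$. With Step 1, this proves the first bound.

\paragraph{Step 3: the normal component.} Expanding $\prod_k(P_k+Q_k)$ gives
\[
I-P_T=\sum_{|\mathcal I|\ge2}\ \prod_{k\in\mathcal I}Q_k\prod_{k\notin\mathcal I}P_k+\sum_kP_{-k}(I-\Pi_k)Q_k .
\]
Since $Q_k\Delta=Q_k\X$, we have $Q_lQ_k\Delta=(Q_lP_l')Q_k\Delta$ for $l\ne k$, and $(I-\Pi_k)Q_k\Delta=(\Pi_k'-\Pi_k)Q_k\Delta$. By Step 1, each term above maps $\Delta$ to a tensor with entries at most $C\nu^{N/2}\epsilon\delta$. \qed

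\subsection{Proof of Lemma \ref{lem:rem}}

Constants in this proof may depend on $C_1$. The bounds on $y_0$ and $\Delta_0$ follow from \eqref{eq:init} and Lemma~\ref{lem:lin}. Suppose that $\norm{\Delta_t}_\infty\le2B\zeta_t$, and apply Lemma~\ref{lem:lin} with $\delta=2B\zeta_t$. Since $\clip$ is $1$-Lipschitz, $\norm{\psi_t-\Psi_t/\zeta_t}_\infty\le C\nu^{N/2}B^2\zeta_t/\sigma$. Also
\[
\xi_t=\eta L(\psi_t-\Psi_t/\zeta_t)+P_T(\X_{t+1}-\X_t+\eta L\Psi_t)/\zeta_t .
\]
Thus $\norm{\xi_t}_\infty\le C\nu^NB^2\zeta_0/\sigma\le\tau\eta\nu^{-N}$. The same lemma gives the crude bound $\norm{\Delta_{t+1}}_\infty\le C\nu^{N-1}\zeta_t$, and then
\[
\norm{\Delta_{t+1}-P_T\Delta_{t+1}}_\infty\le C\nu^{5N/2}\zeta_t^2/\sigma\le\zeta_{t+1}.
\]
So $\norm{y_{t+1}}_\infty\le B$ implies $\norm{\Delta_{t+1}}_\infty\le2B\zeta_{t+1}$, which completes the induction. \qed

\section{Proof of Lemma \ref{lem:slow}}

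Put $\beta=K\nu^{-N}=\nu^{-N}+\alpha^2r$ and $B=C_1K\le2C_1\nu^{N-1}$. The constants $C,C_0,C_2,c_2$ below do not depend on $C_1$. We choose $C_1$ after them, then $\tau=1/C_1$, and finally $c$.

Every $y\in T$ equals $\Pi_0y+\sum_kQ_ky$. It therefore suffices to prove by induction that
\begin{equation}\label{eq:ih}
\norm{\Pi_0y_t}_\infty+\sum_k\norm{Q_ky_t}_\infty\le B .
\end{equation}
Fix a mode $k$ and an index $i$. A subscript $i$ denotes the $i$-th mode-$k$ slice. For $y\in T$ and $s$ supported on $\Omega$, define
\[
\En=\E h(y),\qquad V=\ip y{L^{-1}y},\qquad Z=\nu^{-1}\norm{(Q_ky)_i}_2^2,\qquad F=\E[H(y-s)-H(s)]+C_0\beta,
\]
where $L$ is inverted on $T$. The integrand of $F$ equals $H(y)$ off $\Omega$, and has modulus at most $|y|$ on $\Omega$. Lemma~\ref{lem:sparse} with $f=2\operatorname{sgn}(y)\one_\Omega$ gives
\begin{equation}\label{eq:F}
2\E[|y|\one_\Omega]\le\En/8+C\beta,\qquad\text{and hence}\qquad(\En+\beta)/4\le F\le C(\En+\beta)
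\end{equation}
for a suitable $C_0$.

Assume \eqref{eq:ih} up to time $t$, and drop the subscript $t$. We first study the step $\tilde y=y-\eta L\psi$ with $s$ fixed. Tildes mark quantities evaluated at $\tilde y$. Write $\psi=\clip(y)+f$, where $f$ is supported on $\Omega$ and $|f|\le2$. Put $g=\norm{P_T\psi}_2$.

\paragraph{Step 1: the global error and the loss.} Since $\clip^2\le h$, Lemma~\ref{lem:sparse} gives
\[
\ip\psi y\ge\tfrac34\En-C\beta,\qquad g^2\le\tfrac54\En+C\beta .
\]
By \eqref{eq:L} and $\eta(N+1)\le1$,
\begin{equation}\label{eq:V}
\tilde V=V-2\eta\ip\psi y+\eta^2\ip\psi{L\psi}\le V-\eta\En/4+C\eta\beta .
\end{equation}
Since $H'$ is $1$-Lipschitz,
\begin{equation}\label{eq:descent}
\tilde F\le F-\eta\ip\psi{L\psi}+\tfrac12\eta^2\norm{L\psi}_2^2\le F-\eta g^2/2 .
\end{equation}

\paragraph{Step 2: a single slice.} Let $a=(Q_ky)_i$, $p=(P_ky)_i$ and $b=(P_k\Pi_k\psi)_i$. By \eqref{eq:L}, $a$ lies in the range of $\Pi_k$, and
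\[
\tilde a=a-\eta(\Pi_k\psi)_i+\eta b .
\]
Incoherence gives $\norm b_2^2\le\nu g^2$, and Lemma~\ref{lem:fiber} gives $\E h(p)\le4\nu\En$.

We use the pointwise inequality $a\clip(a+p)\ge\frac34h(a)-32h(p)$. It is clear when $|p|<|a|/4$. Otherwise it follows from $h(a)\le16h(p)$ and $|a\clip(a+p)|\le20h(p)$. We also have $|\clip(a+p)|\le|\clip(a)|+|\clip(p)|$. Combining these facts with Lemma~\ref{lem:sparse}, applied to $Q_ky\in T$ on the slice, gives
\[
\ip{\psi_i}a\ge\tfrac12\E h(a)-C\nu(\En+\beta),\qquad
\norm{(\Pi_k\psi)_i-b}_2^2\le2\E h(a)+C\nu(\En+\beta).
\]
As $\eta\le1/4$, it follows that
\[
\norm{\tilde a}_2^2\le\norm a_2^2-\tfrac12\eta\E h(a)+2\eta\sqrt\nu\,g\norm a_2+C\eta\nu(\En+\beta).
\]
By \eqref{eq:ih}, $\E h(a)\ge\norm a_2^2/B$. Moreover, $2\sqrt\nu\,g\norm a_2\le\norm a_2^2/(4B)+4B\nu g^2$. Therefore
\begin{equation}\label{eq:Z}
\tilde Z\le Z-\frac{\eta Z}{4B}+4\eta Bg^2+C_2\eta(\En+\beta).
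\end{equation}

\paragraph{Step 3: a Lyapunov function.} Let $\Phi=Z+8BF+4(C_2+1)V$. When we combine \eqref{eq:V}, \eqref{eq:descent} and \eqref{eq:Z}, the terms in $g^2$ cancel, leaving
\[
\tilde\Phi\le\Phi-\eta\Big(\frac Z{4B}+\En\Big)+C\eta\beta .
\]
By \eqref{eq:ih}, $V\le\norm y_2^2\le B\En$. With \eqref{eq:F}, this gives $\Phi\le Z+CB(\En+\beta)$. Hence
\[
\tilde\Phi\le(1-c_2\eta/B)\Phi+C\eta\beta .
\]

\paragraph{Step 4: rescaling and the remainder.} Replacing $(\tilde y,s)$ by $(\tilde y/\rho,s/\rho)$ multiplies $V$ and $Z$ by $\rho^{-2}$. Since $h$ is $2$-Lipschitz, \eqref{eq:F} gives
\[
\lambda\frac d{d\lambda}F(\lambda\tilde y,\lambda s)=\E\big[h(\lambda\tilde y-\lambda s)-h(\lambda s)\big]\le\E h(\lambda\tilde y)+2\E[|\lambda\tilde y|\one_\Omega]\le CF(\lambda\tilde y,\lambda s).
\]
So the rescaling multiplies $\Phi$ by at most $\rho^{-C}$.

Lemma~\ref{lem:rem} gives $\norm\xi_\infty\le\eta\beta/B$. The functions $F$, $\sqrt V$ and $\sqrt Z$ are $2$-Lipschitz in $y$ for the $\infty$-norm, and $\tilde V,\tilde Z\le CB^2$. Adding $\xi/\rho$ therefore changes $\Phi$ by at most $C\eta\beta$. Since $1-\rho\le cC_1\eta/B$, for small $c$ we obtain
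\[
\Phi_{t+1}\le\Big(1-\frac{c_2\eta}{2B}\Big)\Phi_t+C\eta\beta .
\]

\paragraph{Step 5: closing the induction.} From $\norm{y_0}_\infty\le\nu^{-N/2}$ we get $\Phi_0\le CB\beta$. Hence $\Phi_u\le CB\beta$ for all $u\le t+1$ and all choices of $(k,i)$. For $y\in T$ we have
\[
\norm{\Pi_0y}_\infty\le C\nu^{N/2}\sqrt V,\qquad\norm{(Q_ky)_i}_\infty\le\nu^{N/2}\sqrt Z,
\]
the latter because $(Q_ky)_i$ lies in the range of $\Pi_k$. So the left side of \eqref{eq:ih} at time $t+1$ is at most $C\sqrt{BK}$. This is at most $B$ when $C_1$ is large. The same computation gives the base case $t=0$. \qed

\section{Proof of Lemma \ref{lem:fast}}

Let $D_k=P_k\Pi_k$ and $D=D_1\cdots D_N$. Use the basis $\bigotimes_lv^{(l)}_{a_l}$ of the range of $\Pi_0$. In this basis, $D_k$ keeps the coordinates for which all $a_l$ with $l\ne k$ agree. Thus $D_kD_l=D$ for $k\ne l$. Here $D$ keeps the diagonal if $N\ge3$, and equals $\Pi_0$ if $N=2$.

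So $L=P_T+\sum_kD_k$ is a sum of commuting projectors, with spectrum in $\{1,\dots,N+1\}$ on $T$. For every function $\phi$ on this set, $\phi(L)P_T$ is a linear combination of $\Pi_0,\Pi_k,D_k,D$ with coefficients at most $C\max|\phi|$ in modulus. Each of these projectors has $\infty\to\infty$ norm at most $\nu^{N/2}$.

Let $f$ be supported on $\Omega$, with $|f|\le2$. We claim that each of these projectors maps $f$ to a tensor with entries at most $CA$. The Schur test gives $\norm{\M_k(f)}_{2\to2}\le2\alpha$. Hence $\Pi_0f$ and $D_kf$ each have a matricization of norm at most $2\alpha$. So does $Df$, since for $N\ge3$ it is diagonal with coefficients at most $2\alpha$. These tensors lie in the range of $\Pi_0$, so their entries are at most $2\alpha\nu^{N/2}$. For $N\ge3$, Lemma~\ref{lem:sparse} gives $\norm{\Pi_kf}_\infty\le C\alpha\sqrt r\,\nu^{(N-1)/2}\le CA$. For $N=2$, we have $\Pi_k=P_{3-k}$ and $\norm{\Pi_kf}_\infty\le2\alpha\nu$. This proves the claim.

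Suppose that $\norm{y_u}_\infty\le1$ for $u\le t$. Then $\psi_u=y_u+f_u$ with $f_u$ as above, and \eqref{eq:rec} gives
\[
y_{t+1}=M^{t+1}y_0+\rho^{-1}\sum_{u\le t}M^{t-u}(\xi_u-\eta Lf_u),\qquad M=(P_T-\eta L)/\rho .
\]
The eigenvalues of $M$ lie in $[0,1-\eta/2]$. Sum the geometric series and use Lemma~\ref{lem:rem} with $B=1$. This gives $\norm{y_{t+1}}_\infty\le C(\tau+A)\le1$ for small $\tau$ and $c$. \qed

\section{Proof of Lemma \ref{lem:escape}}

\paragraph{Step 1: the function at a node.} We need a two-valued function with mean zero, a flat spectrum and an asymmetric distribution. We build it from the inner product over $\FF_4$, a standard vectorial bent function \cite{Nyberg}.

For $q=4^p$ with $p\ge0$, let $\Gamma=\FF_4^p\times\FF_4^p\times\FF_4$, with elements $g=(g',g'',w)$. Its characters take values $\pm1$. Let $\Lambda$ consist of the $3q^2$ characters that are nontrivial in $w$. Put
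\[
\omega(g)=4\cdot\one[w=g'\cdot g'']-1 .
\]
For a nontrivial additive character $\varphi$ of $\FF_4$, we have
\[
\omega(g)=\sum_{\gamma\ne0}\varphi(\gamma w)\varphi(\gamma g'\cdot g''),\qquad
\varphi(\gamma g'\cdot g'')=\frac1q\sum_{a,b\in\FF_4^p}\varphi(a\cdot b/\gamma+a\cdot g'+b\cdot g'').
\]
This gives the first identity below, for suitable signs $\epsilon_\chi$. The second follows from orthogonality of characters.
\begin{equation}\label{eq:fourier}
\sum_{\chi\in\Lambda}\epsilon_\chi\chi=q\omega,\qquad
\theta:=\sum_{\chi\in\Lambda}\chi=4q^2\one[g=0]-q^2\one[g'=g''=0].
\end{equation}
The function $\omega$ equals $3$ with probability $1/4$ and $-1$ otherwise. Since $\soft$ is nondecreasing, for all $\lambda,\lambda'\ge0$ we have
\begin{equation}\label{eq:rect}
\E[\omega\soft(\lambda\omega+\lambda')]\ge0,\qquad
\E\soft(\lambda\omega+\lambda')\ge\frac{(3\lambda-1)_+-3(\lambda-1)_+}4\ge\frac12\one[\lambda\ge1].
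\end{equation}

\paragraph{Step 2: choosing the parameters.} Let $b_1=4^{-N}\alpha$ and $R_1=c_3r\ge16$, where $c_3$ is a small constant. Given $b_j$ and $R_j$, put $E_j=b_j^2\nu^N$. Let $q_j\ge1$ be the largest power of $4$ such that
\begin{equation}\label{eq:q}
16\cdot6^Nq_j^{2N-2}\le E_j,\qquad4q_j^2\le R_j .
\end{equation}
Choose a rational $m_j$ and update the parameters by
\begin{equation}\label{eq:m}
q_jb_j/4\le(2m_j)^{N/2}\le q_jb_j/2,\qquad b_{j+1}=2^{-N-4}q_jb_j,\qquad R_{j+1}=R_j/(4q_j^2).
\end{equation}
Stop at the first $j=J$ with $R_{J+1}<16$. Conditions \eqref{eq:q} and \eqref{eq:m} give $m_j\ge3q_j^2/\nu$.

For $j<J$, the number $4q_j$ satisfies the second condition in \eqref{eq:q}, so it violates the first. Since $E_1=16^{-N}A^2$ is large, induction gives
\begin{equation}\label{eq:growth}
E_j\le Cq_j^{2N-2},\qquad m_j\le Cq_j^2/\nu,\qquad E_{j+1}\ge cE_j^{N/(N-1)}\ge E_j^{1+1/N}\qquad(j<J).
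\end{equation}
The constants here do not depend on $c_3$. In particular $E_j\ge E_1$, so $q_j$ always exists.

We have $E_1\ge A$, and $E_{J-1}\le Cr^{N-1}$ if $J\ge2$. By \eqref{eq:growth}, $(1+1/N)^J\le C\ell$. The stopping rule gives $R_1/16<\prod_j4q_j^2\le R_1$. Consequently
\begin{equation}\label{eq:gain}
(m_J\nu)^N\ge c\,q_J^2E_J=c\,4^{-(N+4)(J-1)}E_1\prod_{j=1}^Jq_j^2\ge K\ell^{-C}.
\end{equation}

\paragraph{Step 3: the instance.} Let $\Gamma_j,\Lambda_j,\omega_j,\theta_j$ be the objects of Step 1 for $q=q_j$. An \emph{edge} of generation $j\le J$ is a tuple $(\chi_j,\dots,\chi_J)\in\Lambda_j\times\dots\times\Lambda_J$. The empty tuple is the \emph{root}, of generation $J+1$. There are at most $2R_1\le r/N$ edges.

We reserve the following disjoint subsets of $[n]$, called \emph{rooms}.
\begin{itemize}
\item The room of stage $0$ has measure $m_0=1/4$. It is split evenly among the elements of $\Gamma_1\times\dots\times\Gamma_J$.
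\item For $1\le j\le J$, each edge of generation $j+1$ owns a room of stage $j$. It has measure $m_j$ and is split evenly among the elements of $\Gamma_j$.
\item The room of stage $J+1$ has a rational measure $m_{J+1}\in[1/\nu,2/\nu]$.
\end{itemize}
By \eqref{eq:growth}, the rooms of a stage $1\le j<J$ have total measure at most $C\nu^{-1}\prod_{l\ge j}4q_l^2\le C4^{1-j}c_3$. Also $m_J^N\le q_J^2b_J^2\le\alpha^2r\le c^2$. So all rooms fit into half of $[n]$ when $c_3$ and $c$ are small, $r$ is large, and $n$ is sufficiently divisible.

Each edge $e$ carries vectors $u_e^{(1)},\dots,u_e^{(N)}$ supported on two rooms. For $e=(\chi_j,e')$ of generation $j\le J$, the unit vector $u_e^{(k)}$ equals
\begin{itemize}
\item $(2m_j)^{-1/2}\chi_j$ on the room owned by $e'$, multiplied there by $\epsilon_{\chi_j}$ if $k=1$;
\item $(2m_{j-1})^{-1/2}$ on the room owned by $e$, if $j\ge2$;
\item $(2m_0)^{-1/2}\chi_1\otimes\dots\otimes\chi_J$ on the room of stage $0$, if $j=1$.
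\end{itemize}
The root has the same vector $u_\emptyset$ in every mode. It equals $1$ on the room of stage $J$ and $m_J/(4Nm_{J+1})$ on the room of stage $J+1$.

Within each mode, the vectors of distinct edges have orthogonal restrictions to every room. After normalizing $u_\emptyset$, the sum of their squares is at most $\nu$ everywhere. Indeed, it is at most $2R_1$ at stage $0$, at most $3q_j^2/m_j$ at stages $1\le j\le J$, and at most $1/m_{J+1}$ at stage $J+1$.

Split the other half of $[n]$ into $r$ equal blocks. Choose disjoint sets $I_1,\dots,I_N\subset[r]$, each with one element per edge. As $a$ runs over $I_k$, let $v_a^{(k)}$ run over the normalized vectors $u_e^{(k)}$. For $a\notin I_k$, let $v_a^{(k)}$ be the normalized indicator of the $a$-th block, whose square is at most $2r\le\nu$. Then
\[
\X_\star=\sum_{a=1}^rv_a^{(1)}\otimes\dots\otimes v_a^{(N)}
\]
is $\mu$-incoherent and orthogonally decomposable. Each summand has at most one factor supported on the rooms. Since $N-1\ge2$, every row of $\M_k(\X_\star)$ vanishes on products of rooms. Thus $L\psi=\Pi_0\psi$ whenever $\psi$ is supported on products of rooms.

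In the room of stage $0$, each group element has the same number $d\ge n/(4R_1)\ge\alpha n$ of coordinates. Label them by $\mathbb Z_d$. Let $\Omega$ consist of the $N$-tuples from this room whose group elements sum to $0$ and whose labels sum to one of $0,\dots,\lfloor\alpha n\rfloor-1$ modulo $d$. This set is $\alpha$-sparse. For large $n$, its measure is at least $m_0^{N-1}\alpha/2$.

\paragraph{Step 4: an invariant cone.} Put $w_e=\bigotimes_ku_e^{(k)}$, and let $W_j$ be the sum of $w_e$ over generation $j$. The tensors $W_1,\dots,W_{J+1}$ are orthogonal. Let $y=\sum_jx_jW_j$ and $\psi=\clip(y-s\one_\Omega)$, where $s\in(0,\infty]$. We claim that $\Pi_0\psi$ lies in the span of the $W_j$.

Call a product of $N$ rooms a \emph{cell}, and call the list of their stages its \emph{type}. Each $w_e$ is supported on $2^N$ cells, whose types depend only on the generation of $e$. The projector $\Pi_0$ maps the restriction of $w_e$ to such a cell to a multiple of $w_e$. The multiple is $2^{-N}$ unless $e$ is the root. The tensor $\psi$ vanishes outside these cells.

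It therefore suffices to show the following. On each such cell, up to a tensor annihilated by $\Pi_0$, $\psi$ is a combination of the restricted $W_j$, with coefficients that depend only on the type. There are four cases.
\begin{enumerate}
\item \emph{Only one $w_e$ is nonzero on the cell.} It has constant modulus there, so $\psi$ is a multiple of it.
\item \emph{The cell is the $N$-th power of a room of stage $1\le j\le J$.} Let $g$ be the sum of the $N$ group elements. By \eqref{eq:fourier}, $W_j=q_j(2m_j)^{-N/2}\omega_j(g)$ on the cell, while $W_{j+1}$ is a positive constant. Since $\omega_j$ takes two values, $\psi$ is an affine function of it.
\item \emph{The cell mixes the room of stage $0$ with a room of stage $1$.} Let $g$ be the sum of the $\Gamma_1$-components. Then $W_1$ is a constant multiple of $\pi\omega_1(g)$ or $\pi\theta_1(g)$, according to whether mode $1$ has stage $1$ or $0$. Here $\pi=\pm1$ is the product of $\chi_2\otimes\dots\otimes\chi_J$ over the modes of stage $0$, and it factors out of $\clip$. Clipping a multiple of $\omega_1$ gives an affine function of $\omega_1$. Clipping a multiple of $\theta_1$ gives a combination of $\theta_1$ and $\one[g'=g''=0]$. Constants and $\one[g'=g''=0]$ involve only characters $\chi\notin\Lambda_1$. For these, $\pi\chi(g)$ is annihilated by $P_k$ for any mode $k$ of stage $0$.
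\item \emph{The cell is the $N$-th power of the room of stage $0$.} Let $(g_1,\dots,g_J)$ be the sum of the group elements. Then $W_1=(2m_0)^{-N/2}\prod_j\theta_j(g_j)$. Averaging $\psi$ over the labels does not change $\Pi_0\psi$. The average vanishes unless all $g_j',g_j''$ vanish, and then it depends only on which $g_j$ are zero. So it is a combination of products whose $j$-th factor is $\theta_j(g_j)$ or $\one[g_j'=g_j''=0]$. The projector $\Pi_0$ annihilates all of these products except $\prod_j\theta_j(g_j)$.
\end{enumerate}
This proves the claim. The last case also applies to $\one_\Omega$. Since $W_1>0$ on $\Omega$, it shows that $W=\Pi_0\one_\Omega$ is a positive multiple of $W_1$, which proves (a).

The orbit of \eqref{eq:model} thus has the form $y_t=\sum_jx_{j,t}W_j$. Writing $\psi_t$ for the clipped tensor, we have
\begin{equation}\label{eq:x}
\rho x_{j,t+1}=(1-\eta)x_{j,t}+\eta f_{j,t},\qquad f_{j,t}=\ip{y_t-\psi_t}{W_j}/\norm{W_j}_2^2 .
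\end{equation}
If all $x_{j,t}$ are nonnegative, then every entry or cell described next contributes a nonnegative amount to every $f_{j,t}$. For the cells of the second case, this is \eqref{eq:rect}. On the other cells only one $W_j$ is nonzero, and $(y_t-\psi_t)W_j\ge0$ entry by entry. On $\Omega$, this uses $W_1>0$ and $s>0$. Hence $x_{j,t}\ge0$ for all $j$ and $t$. Since $\rho<1$, \eqref{eq:x} gives
\begin{equation}\label{eq:liminf}
\liminf_tx_{j,t}\ge\liminf_tf_{j,t}.
\end{equation}

\paragraph{Step 5: the error moves up the tree.} Suppose that the orbit is bounded. For large $t$ we then have $\psi_t=-1$, and so $y_t-\psi_t\ge1$, on $\Omega$. Therefore
\[
f_{1,t}\ge\tfrac12m_0^{N-1}\alpha(2m_0)^{-N/2}\ge2b_1 .
\]
By \eqref{eq:liminf}, $x_{1,t}\ge b_1$ eventually.

Suppose that $x_{j,t}\ge b_j$ eventually, for some $j\le J$. On the $N$-th power of each room of stage $j$, we have $y_t=\lambda\omega_j+\lambda'$ with $\lambda'\ge0$. By \eqref{eq:m},
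\begin{equation}\label{eq:sat}
\lambda=q_jx_{j,t}(2m_j)^{-N/2}\ge2 .
\end{equation}
If $j<J$, then \eqref{eq:rect} and \eqref{eq:m} give
\[
f_{j+1,t}\ge\tfrac12m_j^N(2m_j)^{-N/2}=2^{-N-1}(2m_j)^{N/2}\ge2b_{j+1}.
\]
So $x_{j+1,t}\ge b_{j+1}$ eventually. By induction, \eqref{eq:sat} eventually holds for $j=J$. Then \eqref{eq:rect} and \eqref{eq:x} show that $z_t:=x_{J+1,t}$ is eventually positive.

\paragraph{Step 6: escape at the root.} The tensor $W_{J+1}$ equals $1$ on the $N$-th power of the room of stage $J$. Its $1$-norm outside this cell is $m_J^N\big((1+\frac1{4N})^N-1\big)\le m_J^N/2$. Hence, for large $t$,
\[
\ip{\psi_t}{W_{J+1}}\le m_J^N\big(\E\clip(\lambda\omega_J+z_t)+\tfrac12\big)\le\tfrac32m_J^Nz_t .
\]
The last step is clear if $z_t>1$. If $0\le z_t\le1$, the expectation equals $-1/2$ because $\lambda\ge2$.

The room of stage $J+1$ gives $\norm{W_{J+1}}_2^2\ge\big(m_J^2\nu/(32N^2)\big)^N$. Therefore
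\[
\rho z_{t+1}=z_t-\eta\frac{\ip{\psi_t}{W_{J+1}}}{\norm{W_{J+1}}_2^2}\ge\Big(1-\frac\eta{K'}\Big)z_t,\qquad K':=\frac23\Big(\frac{m_J\nu}{32N^2}\Big)^N .
\]
By \eqref{eq:gain} and $\ell\ge2$, condition \eqref{eq:unsafe} with a large $C$ implies $1-\eta/K'>\rho$. Thus $z_t$ grows geometrically, which contradicts boundedness. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix $\eta$, $\rho$ and the instance from Lemma~\ref{lem:escape}. Implied constants in this section may depend on them.

\paragraph{Case (i).} Let $(y_t)$ be the orbit of \eqref{eq:model} with $y_0=0$ and $s=\infty$. By Lemma~\ref{lem:lin} and induction, $\Delta_t/\zeta_t\to y_t$ for each fixed $t$ as $\zeta_0\to0$. Put $M=1+\norm L_{\infty\to\infty}$, and choose $t_0$ with $\norm{y_{t_0}}_\infty>2M/(1-\rho)$. For small $\zeta_0$,
\[
\frac{M\zeta_{t_0}}{1-\rho}<\norm{\Delta_{t_0}}_\infty=O(\zeta_0).
\]
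Lemma~\ref{lem:lin}, with $\delta=2\norm{\Delta_{t_0}}_\infty$, now shows inductively that $\norm{\X_{t+1}-\X_t}_\infty\le M\zeta_t$ for all $t\ge t_0$. The iterates therefore converge to a tensor within $M\zeta_{t_0}/(1-\rho)$ of $\X_{t_0}$. This tensor cannot be $\X_\star$.

\paragraph{Case (ii).} Let $s=1/(2+2\norm W_\infty)$ and $\varepsilon=s\zeta_m$, where $m$ is a large integer. We claim that, for $t\le m$, no entry is clipped and
\[
\Delta_t=\big(1-(1-\eta)^t\big)\varepsilon W+O(t\zeta_m^2).
\]
Since $m\zeta_m\to0$, this formula gives $\norm{\Delta_t-\Sp_\star}_\infty\le\zeta_m\le\zeta_t$, so $\Psi_t=\Delta_t-\Sp_\star$. Lemma~\ref{lem:lin} then yields
\[
\Delta_{t+1}=(I-\eta L)\Delta_t+\eta\varepsilon W+O(\zeta_m^2).
\]
The claim follows by induction in the $2$-norm, since $LW=W$ and $\norm{I-\eta L}_{2\to2}\le1$.

Thus $\zeta_m\to0$ and $\Delta_m/\zeta_m\to sW$ as $m\to\infty$. The argument of case (i) applies from time $m$ onward, using the orbit of \eqref{eq:model} with this $s$ and $y_0=sW$. \qed

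\section{Technical lemmas}

\begin{lemma}\label{lem:fiber}
For every tensor $y$ and every mode-$k$ slice, $\E h\big((P_ky)_i\big)\le4\nu\E h(y)$.
\end{lemma}

\begin{proof}
Let $z$ be a mode-$k$ fiber of $y$, and put $x=\nu\E h(z)$. Split $z$ according to whether $|z|\le1$. The bounds on $\norm{P_k}_{2\to\infty}$ and $\norm{P_k}_{1\to\infty}$ give $\norm{P_kz}_\infty\le\sqrt x+x$. Now use $h(\sqrt x+x)\le4x$ and average over the fibers.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $N\ge3$ and $\alpha\le1/(48\nu)$. Let $f$ be supported on an $\alpha$-sparse set, with $|f|\le2$. Then $\norm{P_Tf}_2^2\le8\alpha^2r$, and $\norm{(\Pi_kf)_i}_2^2\le8\alpha^2r$ for every mode-$k$ slice. For $y\in T$,
\[
|\E[fy]|\le\tfrac18\E h(y)+16\alpha^2r,
\]
where both averages are taken over the whole tensor, or both over the same slice.
\end{lemma}

\begin{proof}
Fix $k$ and two other modes $l\ne m$. Put
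\[
\bar f=(I-Q_lQ_m)f=P_lf+Q_lP_mf=P_lf+P_mf-P_lP_mf .
\]
Consider a matrix section in which only the indices of modes $l$ and $m$ vary. By the Schur test, as in \cite[Lemma 1]{YPCC}, this section of $f$ has operator norm at most $2\alpha$. The sections of $P_lf$ and $Q_lP_mf$ are orthogonal and have rank at most $r$. So $\E[\bar f^2]\le8\alpha^2r$ on every section. Incoherence bounds the entries of each of $P_lf$, $P_mf$ and $P_lP_mf$ by $2\alpha\nu$. Hence $\norm{\bar f}_\infty\le1/8$.

The first two claims follow from $P_Tf=P_T\bar f$ and $\Pi_kf=\Pi_k\bar f$. For $y\in T$ we have $Q_lQ_my=0$, so $\E[fy]=\E[\bar fy]$ on every section. Finally, $|\bar fy|\le h(y)/8+2\bar f^2$ pointwise, as one sees by separating the cases $|y|\le1$ and $|y|>1$.
\end{proof}

\end{document}
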